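# The Critical Lebesgue Exponent for Local Convergence of an SQP Method in the Boundary Control of a Nonlinear Heat Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Lagrange–Newton SQP method, with globally solved subproblems, for a box-constrained and Tikhonov-regularized boundary control problem for the heat equation in the $n$-dimensional cube. The boundary nonlinearity may depend on time and place. It is globally bounded and Lipschitz in the state, together with two derivatives. We determine all $p$ for which, under a second order sufficient condition, convergence is guaranteed whenever the bounded initial traces of state and multiplier are $L_p$-close to the optimal ones. The critical exponent $p_n$ is explicit and grows like $\sqrt{n/2}$. It is itself admissible unless $n$ is one of the triangular numbers $3,6,10,\dots$ In particular, $L_2$-closeness suffices if and only if $n\le2$. For $n\le5$, the counterexamples use the nonlinearity $\kappa\cos\theta$.

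**AMS subject classification.** 49M15, 49K20, 35K60.

**Keywords.** Lagrange–Newton method, sequential quadratic programming, parabolic boundary control, two-norm discrepancy, critical exponent.

## 1 Introduction

The Lagrange–Newton or SQP method treats the state, the control and the multiplier as independent unknowns. Its local theory involves two norms, because coercivity holds in $L_2$ while the nonlinear terms are differentiable in $L_\infty$. The theory goes back to Alt [1], Alt and Malanowski [2], and Alt, Sontag and Tröltzsch [3]. Tröltzsch [11] proved quadratic convergence for the one-dimensional heat equation with a nonlinear boundary condition, and treated higher dimensions in [12]. Both results require a starting point that is uniformly close to the solution. In [11], this is accompanied by the warning that the second order condition is unstable under $L_2$-perturbations.

Later work has used weaker norms. Kelley and Sachs [8] bridge the gap between two norms by a smoothing step. Hoppe and Neitzel [7] and Casas and Mateos [4] obtain results with $L_2$-neighbourhoods of the optimal control. Methods that iterate on the control alone are analysed in such norms by Casas and Mateos [5] and, for ordinary differential equations, by Feng and Zhang [6]. These neighbourhoods refer to the control. In the problem below, an admissible control that is $L_2$-close to the optimal one generates a state and a multiplier that are already uniformly close.

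Our aim is to find how far the norm can be weakened for the state and the multiplier themselves. Let $\Omega=(0,1)^n$, let $\Gamma$ be the face $x_n=1$, and put $\Sigma=(0,T)\times\Gamma$. We consider the following problem.

**(P)** Minimize
$$f(\theta,u)=\frac12\int_\Sigma(\theta-q)^2+\frac\lambda2\int_\Sigma u^2 \tag{1.1}$$
subject to $|u|\le1$ on $\Sigma$ and
$$\theta_t=\Delta\theta\ \text{ in }\Omega,\qquad \theta(0)=0,\qquad \partial_\nu\theta=b(t,x,\theta)+u\ \text{ on }\Gamma,\qquad \partial_\nu\theta=0\ \text{ on }\partial\Omega\setminus\Gamma. \tag{1.2}$$

Here $\lambda>0$ and $q\in L_\infty(\Sigma)$. The function $b$ is measurable in $(t,x)$ and of class $C^2$ in $\theta$. We suppress $(t,x)$, denote $\theta$-derivatives by primes, and assume for all arguments that
$$|b|,\ |b'|,\ |b''|\le c_b,\qquad |b''(\theta_1)-b''(\theta_2)|\le c_b|\theta_1-\theta_2|. \tag{1.3}$$
For $n=1$ and $b=b(\theta)$, this is the setting of [11].

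Let $m$ be the largest integer with $m(m+1)/2\le n$, and define
$$p_n=\frac{(m+1)(n+1)}{n+m(m+1)/2}. \tag{1.4}$$
Thus $p_1=p_2=p_3=2$, $p_4=15/7$, $p_5=9/4$, $p_6=7/3$, and $p_n\sim\sqrt{n/2}$. We call $n$ *exceptional* if $n=m(m+1)/2\ge3$. We call $p$ *admissible* if $p>p_n$, or if $p=p_n$ and $n$ is not exceptional.

Theorem 4.3 shows that, under the second order condition of [11], the method converges from an $L_p$-neighbourhood of the optimal boundary traces whenever $p$ is admissible. No smoothing step is added. For every other $p$, Theorem 7.3 gives a problem and smooth starting points, arbitrarily $L_p$-close to a global solution, from which the method fails. On a fixed time interval, the computed controls eventually equal $+1$, whereas every optimal control equals $-1$. For $n\ge6$, our example uses the dependence of $b$ on $(t,x)$. We do not decide whether that can be avoided.

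Both results come from one mechanism. A state error of height $r^{-a}$ on a parabolic cylinder of size $r$ loses a factor $r$ in each step. The multiplier error, however, can be multiplied by $r^{k-a}$ in step $k$, so it grows while the state improves. Summing these exponents produces the triangular numbers.

**Notations:** We write $L_p=L_p(\Sigma)$, with norm $\|\cdot\|_p$, and $U^{ad}=\{u:\|u\|_\infty\le1\}$. The parabolic dimension of $\Sigma$ is $N=n+1$. For $0\le s\le N$ we put $X_s=L_{N/s}$, with norm $[\,\cdot\,]_s$. These spaces increase with $s$, and $[gh]_{s+\sigma}\le[g]_s[h]_\sigma$. The letters $c,C$ denote generic positive constants, and $\alpha\asymp\beta$ means $c\beta\le\alpha\le C\beta$.

## 2 Integral operators and $L_p$-estimates

As in [11], we work with boundary traces. If $b+u$ in (1.2) is replaced by a given function $g$, the trace of $\theta$ on $\Sigma$ is
$$(Kg)(t,x)=\int_0^t\!\int_\Gamma G(t-t')H(t-t',x,x')\,g(t',x')\,dx'\,dt'.$$
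Here $H$ is the Neumann heat kernel of $\Gamma$, with $H=1$ if $n=1$, and
$$G(t)=1+2\sum_{j\ge1}e^{-j^2\pi^2t}=(\pi t)^{-1/2}\sum_{j\in\mathbb Z}e^{-j^2/t}. \tag{2.1}$$
For $0<t\le T$, the method of images gives
$$c\,t^{-n/2}e^{-|x-x'|^2/4t}\le G(t)H(t,x,x')\le C\,t^{-n/2}e^{-|x-x'|^2/8t}. \tag{2.2}$$
The operator $K$ is compact in $L_2$ and maps $L_\infty$ into $C(\bar\Sigma)$. Its adjoint $K^*$ acts backward in time.

**Lemma 2.1** *The operators $K$ and $K^*$ map $X_s$ continuously into $X_{s'}$ if $s'>s-1$. They also do so if $s'=s-1$ and $1<s<N$.*

Proof: The kernels are dominated by the convolution kernel $C(|t|^{1/2}+|x|)^{1-N}$ on $\mathbb R\times\mathbb R^{n-1}$. This function lies in weak $L_{N/(N-1)}$, and locally in every Lebesgue space with smaller exponent. Apply Young's inequality and its weak-type version [10, Sections 4.2, 4.3]. □

For $\gamma\in L_\infty$, the solution of $z=K(\gamma z+g)$ is $z=A_\gamma g$, where $A_\gamma=\sum_{j\ge0}(K\gamma)^jK$. We have
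$$A_\gamma-A_{\tilde\gamma}=A_\gamma(\gamma-\tilde\gamma)A_{\tilde\gamma}. \tag{2.3}$$

**Lemma 2.2** *The kernels of $K^j$ and $A_\gamma$ are bounded in modulus by multiples of the kernel of $K$, uniformly for bounded $\|\gamma\|_\infty$. If $\|\gamma\|_\infty$ is small, the kernel of $A_\gamma$ lies between those of $\frac12K$ and $2K$.*

Proof: By the semigroup property, $K^j$ has the kernel $G^{*j}H$, where $G^{*j}$ is the $j$-fold convolution. From $G(t)\asymp t^{-1/2}$ and the beta integral we get $G^{*j}\le C^j(j!)^{-1/2}G$. Insert this into the series for $A_\gamma$. □

## 3 Optimality conditions and SQP method

Let $z$ and $y$ denote the traces of the state and the adjoint state. By the standard arguments recalled in [11], (P) has an optimal control. Every optimal triplet $w_o=(z_o,u_o,y_o)$ satisfies
$$z_o=K(b(z_o)+u_o),\qquad y_o=A_o^*(z_o-q),\qquad u_o=\mathrm{Proj}_{[-1,1]}(-y_o/\lambda), \tag{3.1}$$
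where $A_o=A_{b'(z_o)}$. For $w=(z,u,y)\in L_\infty^3$, put $A=A_{b'(z)}$ and
$$\mathcal Q_w(v)=\int_\Sigma(1+yb''(z))(Av)^2+\lambda\|v\|_2^2 .$$
The second order condition of [11] reads as follows.

**(SSC)** There is a $\delta>0$ with $\mathcal Q_{w_o}(v)\ge\delta\|v\|_2^2$ for all $v\in L_2$.

Up to an additive constant, the quadratic subproblem at $w$ is

**$(QP)_w$** Minimize
$$F_w(\bar u)=\frac12\|\bar z-q\|_2^2+\frac\lambda2\|\bar u\|_2^2+\frac12\int_\Sigma yb''(z)(\bar z-z)^2$$
subject to $\bar u\in U^{ad}$ and
$$\bar z=K\big(b(z)+b'(z)(\bar z-z)+\bar u\big). \tag{3.2}$$

Since $A$ is compact, $F_w$ is weakly lower semicontinuous, and a global solution exists. The solution and its multiplier satisfy
$$\bar y=A^*\big(\bar z-q+yb''(z)(\bar z-z)\big),\qquad \bar u=\mathrm{Proj}_{[-1,1]}(-\bar y/\lambda). \tag{3.3}$$

An *SQP sequence* starts from $(z_1,y_1)\in L_\infty^2$ and takes as $w_{k+1}$ any global solution of $(QP)_{w_k}$ together with its multiplier. The initial control plays no role. We abbreviate $A_k=A_{b'(z_k)}$.

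To describe one step, put $e=z-z_o$, $\eta=y-y_o$, $v=\bar u-u_o$, and
$$\begin{aligned} d&=A\big(b(z)-b'(z)e-b(z_o)\big),\\ g&=\big(b'(z)-b''(z)e-b'(z_o)\big)y_o-b''(z)\eta e+(1+yb''(z))d. \end{aligned}$$
Subtracting (3.1) from (3.2) and (3.3) yields
$$\bar z-z_o=d+Av,\qquad \bar y-y_o=A^*\big(g+(1+yb''(z))Av\big). \tag{3.4}$$
The same computation shows that the gradient of $F_w$ at $u_o$ is $\lambda u_o+y_o+A^*g$. Since $F_w(\bar u)\le F_w(u_o)$ and $\int_\Sigma(\lambda u_o+y_o)v\ge0$, we obtain
$$\mathcal Q_w(v)\le2\int_\Sigma|g\,Av|. \tag{3.5}$$
Finally, (1.3), (2.3) and Lemma 2.2 give, for every $v\in L_2$,
$$|\mathcal Q_w(v)-\mathcal Q_{w_o}(v)|\le C\int_\Sigma\Big\{(|e|+|\eta|)(K|v|)^2+K\big(|e|\,K|v|\big)\,K|v|\Big\}. \tag{3.6}$$

**Remark 3.1** For $n\le3$, Lemma 2.1 gives $K:L_2\to L_4$ and $K:L_{4/3}\to L_2$. The right side of (3.6) is then at most $C(\|e\|_2+\|\eta\|_2)\|v\|_2^2$. Hence (SSC) is stable under $L_2$-perturbations *of the traces* in these dimensions. Theorem 7.3 with $n=3$ will show that this stability does not imply convergence.

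## 4 Quadratic convergence from $L_p$-neighbourhoods

In this section, $w_o$ satisfies (3.1) and (SSC). No constant depends on the maximum norm of the starting point.

**Lemma 4.1** *Let $s+\sigma\le N$, and suppose that $K:X_s\to X_{s'}$ and $K^*:X_{s+\sigma}\to X_{\sigma'}$ are continuous. If $\varepsilon=[e]_s+[\eta]_\sigma\le1$, then every solution of $(QP)_w$ satisfies*
$$\|A(\bar u-u_o)\|_\infty+[\bar z-z_o]_{s'}+[\bar y-y_o]_{\sigma'}\le C\varepsilon^{1/(2N)} .$$

Proof: We have $|d|\le CK|e|$ and $|g|\le C(1+|\eta|)(|e|+|d|)$. Therefore
$$[d]_s+[d]_{s'}+[g]_{s+\sigma}\le C\varepsilon.$$
As $|v|\le2$, relations (3.5), (3.6) and (SSC) imply
$$\delta\|v\|_2^2\le C(\|g\|_1+\|e\|_1+\|\eta\|_1)\le C\varepsilon.$$
Consequently, $\|Av\|_\infty\le C\|v\|_{2N}\le C\varepsilon^{1/(2N)}$. Now use (3.4). □

The next estimate is known from [11], [12]. We include a short proof.

**Lemma 4.2** *If $\varepsilon=\|e\|_\infty+\|\eta\|_\infty$ is small, then $(QP)_w$ has a unique solution, and $\|\bar w-w_o\|_\infty\le C\varepsilon^2$.*

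Proof: By (3.6), $\mathcal Q_w\ge\frac\delta2\|\cdot\|_2^2$, which gives uniqueness. Taylor's formula gives $\|d\|_\infty+\|g\|_\infty\le C\varepsilon^2$, so $\|v\|_2\le C\varepsilon^2$ by (3.5). The projection formulas and (3.4) yield $|v|\le C\varepsilon^2+CK^*K|v|$. Finitely many applications of Lemma 2.1 lead to $\|v\|_\infty\le C\varepsilon^2$. Use (3.4) once more. □

For $a\ge1$ we introduce the exponents
$$s_k=a-k+1,\qquad S_k=(k+1)a+1-\tfrac12k(k+1),\qquad \sigma_k=S_k-s_k. \tag{4.1}$$
Put $a_n=N/p_n$. Then $m\le a_n<m+1$, and $a_n=m$ exactly when $n=m(m+1)/2$. Direct computation gives
$$\sigma_1=a,\qquad\sigma_{k+1}=S_k-1,\qquad S_k-S_{k-1}=a-k,\qquad S_m-N=(m+1)(a-a_n). \tag{4.2}$$

**Theorem 4.3** *Assume (1.3), let $w_o$ satisfy (3.1) and (SSC), and let $p$ be admissible. There are $\varepsilon_0\in(0,1)$, a constant $C$ and an index $k_0=k_0(n)$ with the following property. Every SQP sequence with*
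$$\varepsilon:=\|z_1-z_o\|_p+\|y_1-y_o\|_p\le\varepsilon_0$$
*satisfies, for $k\ge k_0$,*
$$\|w_{k+1}-w_o\|_\infty\le C\|w_k-w_o\|_\infty^2,\qquad \|w_k-w_o\|_\infty\le\varepsilon^{2^{k-k_0}} .$$

Proof: If $n$ is not exceptional, take $a=a_n$. Otherwise take $a\in(m-1,m)$ with $a\ge N/p$. In both cases, $L_p\subset X_a$. Let $l$ be the integer part of $a$. By (4.2),
$$2\le s_k\le S_k<N\quad(k<l),\qquad S_l\le N.$$
Fix $s_*\in(a-l,1)$. By Lemma 2.1, we may apply Lemma 4.1 successively along the following chain of pairs $(s,\sigma)$:
$$(s_1,\sigma_1)\to\dots\to(s_l,\sigma_l)\to(s_*,N-s_*)\to(0,N-\tfrac12)\to(0,N-1)\to\dots\to(0,0).$$
In the last part, $\sigma$ decreases by $1/2$ in each step. After at most $m+2N$ steps, we obtain
$$\|z_k-z_o\|_\infty+\|y_k-y_o\|_\infty\le C\varepsilon^\vartheta,\qquad \vartheta=(2N)^{-m-2N}.$$
For small $\varepsilon_0$, Lemma 4.2 applies from then on. After absorbing the constants into $\varepsilon^{\vartheta/2}$, each step doubles the exponent of $\varepsilon$. □

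**Corollary 4.4** *For $n\le5$, the method converges from all starting points with bounded traces whose state and adjoint state are sufficiently close to the optimal ones in $L_2(0,T;H^1(\Omega))\cap L_\infty(0,T;L_2(\Omega))$. In particular, closeness in the usual space $W(0,T)$ of weak solutions suffices.*

(The trace operator maps the first space continuously into $L_{2+2/n}(\Sigma)$, see [9, Chapter II, §3], and $2+2/n>p_n$ for $n\le5$.)

## 5 A model problem, trapped sequences

We now construct problems in which a single large multiplier sends the iteration permanently to the wrong control bound.

Let $T=3/2$ and $\lambda=1$. By (2.1),
$$(K1)(t)=t+\frac13-\frac2{\pi^2}\sum_{j\ge1}j^{-2}e^{-j^2\pi^2t}.$$
Thus $1.8<(K1)(T)<11/6$, and $K$, $K^*$ have norm at most $2$ in both $L_1$ and $L_\infty$. Fix $\tau\in(0,1/8)$ such that
$$(K1)(T-2\tau)-2(K1)(4\tau)\ge1.8, \tag{5.1}$$
and put
$$\Sigma_1=\{t\le T-4\tau\},\qquad t_*=T-3\tau,\qquad\Sigma_2=\{t\ge T-2\tau\}.$$

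Let $\psi\in C^\infty(\mathbb R)$ be positive on $(T-\tau,T)$ and zero elsewhere, with integral $1$. Since $G\ge1$, we have $K^*\psi\ge1$ for $t\le T-\tau$. There is a smooth function $q_0(t)$ with $K^*q_0=\psi$. Indeed, take $q_0=\varphi_x(\cdot,1)$, where
$$-\varphi_t=\varphi_{xx}\ \text{ in }(0,1),\qquad \varphi(T)=0,\qquad \varphi_x(t,0)=0,\qquad \varphi(t,1)=\psi(t).$$

A *model problem* with parameters $R\ge1$ and $\kappa>0$ is a problem (P) satisfying (1.3) and
$$q=-R\kappa^{-1}q_0,\qquad |b|,|b'|,|b''|\le\kappa,\qquad b=\kappa\cos\theta\ \text{ for }t\ge T-\tau. \tag{5.2}$$
We always assume that $\kappa R\le1$, that $20\kappa\le1/20$, and that $\kappa$ is small enough for the last assertion of Lemma 2.2. From now on, $c$ and $C$ depend only on $n,\tau,\psi$ and the Lebesgue exponents involved.

Write $y_k=R\kappa^{-1}\psi+Y_k$, and define $Y_o$ in the same way. Then (3.3) becomes
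$$Y_{k+1}=A_k^*\big(R\psi D_k+z_{k+1}+V_kY_k\big), \tag{5.3}$$
where
$$D_k=-\sin z_k-(z_{k+1}-z_k)\cos z_k,\qquad V_k=b''(z_k)(z_{k+1}-z_k).$$
Moreover, $z_{k+1}-Ku_{k+1}=A_k\big(b(z_k)+b'(z_k)(Ku_{k+1}-z_k)\big)$. Hence
$$|z_{k+1}-Ku_{k+1}|\le2\kappa K(3+|z_k|). \tag{5.4}$$

**Lemma 5.1** *If $R$ is large and $\kappa R$ is small, then every optimal triplet of a model problem satisfies (SSC), and*
$$|z_o|\le2,\qquad |Y_o|\le CR,\qquad u_o=-1\ \text{ for }t\le T-\tau.$$

Proof: Every state satisfies $|z-Ku|\le2\kappa$. Up to a constant independent of $u$, the quotient $f/R$ equals
$$\int_\Sigma\psi\Big(\cos z+\frac{u+1}\kappa\Big)+\frac{\|z\|_2^2+\|u\|_2^2}{2R}.$$
Consider any sequence of model problems with $R\to\infty$, and let $u$ be a weak limit of optimal controls. Comparison with the control $-1$ shows that $u=-1$ where $\psi>0$, and that
$$\int_\Sigma\psi\cos Ku\le\int_\Sigma\psi\cos K1.$$
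As $|Ku|\le K1<\pi$, we get $|Ku|=K1$ where $\psi>0$. Positivity of the kernel now forces $u\equiv-1$. Because $-1$ is the lower control bound, the convergence is strong in $L_1$, and hence in $L_{2N}$. The states therefore converge uniformly to $-K1$.

It follows that $-2\le z_o\le-\pi/2$ on $\Sigma_2$ for large $R$. From $Y_o=A_o^*(z_o-R\psi\sin z_o)$ we obtain $|Y_o|\le CR$, and $Y_o\ge R/4-8\ge1$ for $t\le T-\tau$. Thus $u_o=-1$ there. Finally,
$$1+y_ob''(z_o)=1-R\psi\cos z_o+Y_ob''(z_o)\ge1-C\kappa R\ge0,$$
so (SSC) holds with $\delta=1$. □

**Lemma 5.2** *There is an $\omega_0>0$, depending only on $n$, with the following property. If $L\ge2$ and $Y_{k+1}\le-L+h$ on $\Sigma_1$, where $\|h\|_1\le\omega_0L$, then $Ku_{k+1}\ge1.7$ on $\Sigma_2$.*

Proof: On $\Sigma_1$ we have $u_{k+1}=1$ outside the set $\{h>L-1\}$, whose measure is at most $2\omega_0$. By (5.1) and Lemma 2.1, $Ku_{k+1}\ge1.8-C\omega_0^{1/(2N)}$ on $\Sigma_2$. □

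We call an SQP sequence *trapped at* $k\ge2$ if
$$\frac\pi2<\inf_{\Sigma_2}z_k\le\sup_{\Sigma_2}z_k<2,\qquad \|z_{k+1}-Ku_{k+1}\|_\infty<\frac1{10},\qquad \|V_kY_k\|_1<1. \tag{5.5}$$

**Lemma 5.3** *Let $R$ be large and $\kappa R$ small. If a sequence is trapped at some index, then $u_j=1$ on $\{t\le T-\tau\}$ for all large $j$.*

Proof: Assume (5.5). Then $\|z_{k+1}\|_\infty<2$, and on $\Sigma_2$
$$D_k\le-\sin2+(2-\pi/2)|\cos2|<-1/2.$$
By (5.3),
$$Y_{k+1}\le-R/4+2K^*(2+|V_kY_k|)\qquad\text{for }t\le T-\tau. \tag{5.6}$$
The last term has $L_1$-norm at most $16$. For large $R$, Lemma 5.2 yields $z_{k+1}\ge1.6$ on $\Sigma_2$. By (5.4), $\|z_{k+2}-Ku_{k+2}\|_\infty\le20\kappa$. Therefore $|V_{k+1}|\le4\kappa$ and $\|V_{k+1}Y_{k+1}\|_1\le C\kappa R<1$. The sequence is thus trapped at all later indices.

For $j>k$, we have $\|Y_{j+1}\|_\infty\le CR+16\kappa\|Y_j\|_\infty$. Hence $|V_jY_j|\le C\kappa R\le1$ for large $j$. Then (5.6) gives $Y_{j+1}\le-R/4+12\le-1$ for $t\le T-\tau$. □

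**Lemma 5.4** *Suppose that all SQP sequences from $(z_1,y_1)$ are trapped at the same index $k$, and let $p<\infty$. Then there are smooth starting points, arbitrarily close to $(z_1,y_1)$ in $L_p$, with the same property.*

Proof: Take uniformly bounded smooth pairs $(z^j,y^j)$ converging to $(z_1,y_1)$ almost everywhere. Suppose that infinitely many of them start a sequence that is not trapped at $k$.

By (2.3) and the continuity of $K:L_{2N}\to L_\infty$, the functionals of the first subproblems converge uniformly on $U^{ad}$. A subsequence of their solutions therefore converges weakly to a solution of the limit subproblem. By compactness and boundedness, the states converge in $L_{2N}$. Relations (3.3) and (3.2) then give, in turn, uniform convergence of the multipliers, the controls and the states.

Repeating this argument, we find that the iterates $2,\dots,k+1$ converge uniformly, along a subsequence, to those of an SQP sequence from $(z_1,y_1)$. The inequalities (5.5) are strict, so this is a contradiction. □

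We now fix $R$ large enough for Lemmas 5.1 and 5.3.

## 6 Concentrated perturbations, growth of the multiplier

If $n$ is exceptional, put $a=a_n=m$. Otherwise take $a\in(a_n,m+1)$ so close to $a_n$ that $S_m<N+1$ and $S_k<N$ for $k<m$. In both cases, (4.2) gives
$$S_k<N\quad(k\le m-2),\qquad S_k\le N\quad(k\le m-1),\qquad N\le S_m<N+1. \tag{6.1}$$
Since $\sigma_m+a-m=S_m-1<N$, we can fix $s_*\in(a-m,1)$ with $\sigma_m<N-s_*$.

Let $x_*$ be the centre of $\Gamma$. For a large integer $J$, and for $1\le k\le m$ and $1\le i<J+m$, put
$$r=4^{-J},\qquad\varepsilon=(\log J)^{-1/(m+2)},\qquad\rho_i=2^ir,\qquad h_{k,i}=\varepsilon\,i^{-1}\rho_i^{-s_k},$$
$$t_i=t_*-\rho_i^2,\qquad E_i=(t_i-\rho_i^2,\,t_i)\times\{|x-x_*|_\infty<\rho_i\}.$$
The symbols $O$ and $o$ refer to $J\to\infty$ with all other parameters fixed. All $\rho_i$ tend to zero, all $h_{k,i}$ tend to infinity, and $h_{k+1,i}=\rho_ih_{k,i}$.

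The cylinder $E_i$ has measure $\asymp\rho_i^N$, and $K1_{E_i}\le C\rho_i$. Cylinders with larger index come earlier in time. For $i<j$, the time gap between points of $E_j$ and $E_i$ lies in $[\rho_j^2/2,2\rho_j^2]$. Hence, by (2.2),
$$\text{the kernel of }K\text{ between }E_j\text{ and }E_i\text{ is }\asymp\rho_j^{-n}\qquad(i<j). \tag{6.2}$$

Let $\chi_i\in C_c^\infty(E_i)$ be parabolic rescalings of one function $\chi$ with $0\le\chi\le1$. We choose $\chi$ so that $E_i^\circ=\{\chi_i=1\}$ fills $E_i$ up to a fraction $\omega\le1/2$. Finally, put $I_k=\{k\}$, except that $I_m=\{m,\dots,J\}$ when $m\ge2$.

Fix an optimal triplet $w_o$ of a model problem. Let $z_1=z_o+e_1$ be bounded, with $e_1=0$ for $t>t_*$. Consider the SQP sequences that start from $z_1$ and any $y_1$, and that satisfy
$$\|A_k(u_{k+1}-u_o)\|_\infty\le1/10\qquad(k<m). \tag{6.3}$$
We call $z_1$ a *cascade* with weights $\kappa_1,\dots,\kappa_m>0$ if all these sequences have the following properties, where $Z_k=b''(z_k)z_k$.

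- **(C1)** For $k\le m$ and $i\in I_k$, we have $|Z_k|\le2\kappa_kh_{k,i}$ on $E_i$ and $Z_k\ge\frac14\kappa_kh_{k,i}$ on $E_i^\circ$.
- **(C2)** For $k<m$, we have $b''(z_k)\ge0$ and $|z_{k+1}|\le z_k/2$ on $E_k$.
- **(C3)** Let $2\le k\le m$. On $\{t\le t_{k-1}\}\setminus\bigcup_{i\in I_k}E_i$, we have $b''(z_k)=0$ if $k<m$, and $|Z_k|\le1$ if $k=m$.

**Lemma 6.1** *There are $\omega>0$ and $\bar\kappa>0$ such that the following holds for every model problem with $\kappa\le\bar\kappa$. Suppose that for infinitely many $J$ there are cascades with fixed weights and with $[e_1]_a=O(\varepsilon)$. Then, for all large such $J$, there is a bounded $y_1$ with $[y_1-y_o]_a\le C\varepsilon$ such that every SQP sequence from $(z_1,y_1)$ is trapped at $m+1$.*

Proof: a) *Choice of $y_1$.* Let $\mu\ge R$ be a constant, to be fixed in e). Put
$$M=r^n\prod_{k=1}^m\Big(\kappa_k\sum_{i\in I_k}\rho_ih_{k,i}\Big),\qquad \alpha=\frac\mu M,\qquad y_1=y_o+(-1)^{m-1}\alpha1_{E_1}.$$
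Since $\rho_ih_{k,i}=\varepsilon i^{-1}\rho_i^{k-a}$, we have
$$\varepsilon r^{-a}M\ge c\,\kappa_1\cdots\kappa_m\,\varepsilon^{m+1}\,r^{N-S_m}\sum_{i\in I_m}i^{-1}2^{i(m-a)} .$$
If $n$ is not exceptional, then $S_m>N$, and $r^{N-S_m}$ grows exponentially in $J$. If $n$ is exceptional, then $S_m=N$ and the sum is $\asymp\log J$. In both cases the right side tends to infinity. Thus $\alpha\le\varepsilon r^{-a}$ for large $J$, and $[y_1-y_o]_a\le C\varepsilon$.

Take any SQP sequence from $(z_1,y_1)$. By (6.1), Lemma 4.1 applies successively to the steps $k<m$, with $(s,\sigma)=(s_k,\sigma_k)$. Hence (6.3), and with it (C1)–(C3), holds for large $J$.

b) *Bounds for the states.* Put $\zeta_k=(2\kappa K)^{k-1}|e_1|$. Induction in (5.4) gives
$$|z_k|\le2+\zeta_k,\qquad |z_{k+1}-Ku_{k+1}|\le20\kappa+\zeta_{k+1}. \tag{6.4}$$
By Lemma 2.1, the norms $[\zeta_k]_{s_k}$ for $k\le m$, as well as $[\zeta_{m+1}]_{s_*}$ and $\|\zeta_{m+2}\|_\infty$, tend to zero. Since $e_1=0$ for $t>t_*$, Lemma 2.2 and (2.2) give $\zeta_k\le C\|e_1\|_1=o(1)$ on $\Sigma_2$ for $k\le m+2$. Therefore
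$$\sup_{\Sigma_2}|D_k|\le C,\quad [V_k]_{s_k}\le C\kappa\quad(k\le m),\qquad [V_{m+1}]_{s_*}\le C\kappa .$$

c) *Splitting the multiplier.* Write $Y_k=P_k+\tilde Y_k$, where
$$P_1=y_1-y_o,\qquad P_{k+1}=A_k^*(V_kP_k).$$
Then $\tilde Y_k$ satisfies the recursion (5.3), with $\tilde Y_1=Y_o$. Hölder's inequality, Lemma 2.1 and (6.1) give $[P_k]_{\sigma_k}\le C$ for $k<m$. As $\sigma_m<N-s_*$, they also give $[P_m]_{N-s_*}\le C$.

For $k<m$ we have $1<S_k-1<N$. The same induction, started from $|Y_o|\le CR$, therefore gives $[\tilde Y_k]_{\sigma_k-1}\le CR$ for all $k\le m$. Since $S_m-1<N$ and $\kappa R\le1$, it follows that
$$\|V_m\tilde Y_m\|_1+\|(1+|z_{m+1}|)P_m\|_1\le C. \tag{6.5}$$

d) *Amplification.* We claim, for $k\le m$, that $(-1)^{m-k}P_k\ge0$ and
$$|P_k|\asymp\alpha\,(r/\rho_i)^n\prod_{j<k}\kappa_j\rho_jh_{j,j}\qquad\text{on }E_i,\ i\in I_k, \tag{6.6}$$
and that $P_k=0$ for $t>t_{k-1}$ if $k\ge2$.

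This is clear for $k=1$. Assume it for some $k<m$. By the choice of $P_1$ or by (C3), the product $V_kP_k$ vanishes outside $E_k$. On $E_k$, (C2) gives $0\le Z_k/2\le-V_k\le3Z_k/2$. Thus $V_kP_k$ has the sign opposite to that of $P_k$, and (C1) yields
$$\|V_kP_k\|_1\asymp\alpha r^n\prod_{j\le k}\kappa_j\rho_jh_{j,j}.$$
Lemma 2.2 and (6.2) now prove the claim for $k+1$.

Let $\Phi=Z_mP_m$ on $\bigcup_{i\in I_m}E_i^\circ$ and $\Phi=0$ elsewhere. By (C1) and (6.6), $\Phi\ge0$ and $\|\Phi\|_1\asymp\alpha M=\mu$. Likewise, the integral of $|Z_mP_m|$ over the union of the sets $E_i\setminus E_i^\circ$, $i\in I_m$, is at most $C\omega\mu$. Using $V_m=b''(z_m)z_{m+1}-Z_m$, (C3) and (6.5), we arrive at
$$V_mY_m=-\Phi+\Psi,\qquad\Phi\ge0,\qquad\|\Phi\|_1\asymp\mu,\qquad\|\Psi\|_1\le C+C\omega\mu. \tag{6.7}$$

e) *Entering the trap.* The support of $\Phi$ lies at least $\tau/2$ later than $\Sigma_1$. By (2.2), (5.3) and (6.7),
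$$Y_{m+1}\le CR-c\mu+2K^*(|z_{m+1}|+|\Psi|)\qquad\text{on }\Sigma_1.$$
The last term has $L_1$-norm at most $C+C\omega\mu$. These constants do not depend on $\omega,\chi,\mu,\kappa$ or the weights. We can therefore fix $\omega$ small and $\mu$ large so that Lemma 5.2 applies with $L=c\mu/2$.

Together with b), this gives the first two conditions in (5.5) for $k=m+1$. Finally, (5.3), (6.7) and Lemma 2.1 imply $[Y_{m+1}]_{N-s_*}\le C\mu$. Hence $\|V_{m+1}Y_{m+1}\|_1\le C\kappa\mu<1$ if $\bar\kappa$ is small. □

## 7 Failure of the SQP method for inadmissible exponents

It remains to construct cascades. We fix $\omega$, $\chi$ and $\kappa\le\bar\kappa$ so that all the preceding lemmas apply.

**Lemma 7.1** *Let $n\le5$ and $b=\kappa\cos\theta$. For all large $J$, there are cascades with fixed weights and with $[e_1]_a=O(\varepsilon)$.*

Proof: If $n\le2$, then $m=1$. On $E_1$, let $z_1$ be an odd multiple of $\pi$ nearest to $h_{1,1}$. Put $z_1=z_o$ elsewhere. This is a cascade with $\kappa_1=\kappa$, and $[e_1]_a=O(\varepsilon)$.

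Now let $3\le n\le5$, so that $m=2$ and $a+1<N$. We prescribe the second iterate and solve for the first.

a) *The desired second iterate.* Put $\xi=\sum_{i=2}^J\tilde h_i\chi_i$. Here $|\tilde h_i-h_{2,i}|\le\pi$, and $z_o(t_*,x_*)+\tilde h_i$ is an odd multiple of $\pi$. Define $K_0$ like $K$, with $(\pi t)^{-1/2}$ in place of $G(t)$, and put
$$g=K_0(\partial_t-\Delta_\Gamma)\xi .$$
The operator $K_0^2$ has the kernel $H$, so $K_0g=\xi$ by Duhamel's formula.

On $E_i$, we have $|(\partial_t-\Delta_\Gamma)\xi|=O(\varepsilon i^{-1}\rho_i^{-a-1})$. As $N/(a+1)>1$, this function is $O(\varepsilon)$ in $X_{a+1}$. It is $O(r^{1/2-a})$ in $X_{3/2}$. The kernel of $K_0$ is dominated by that of $K$, so Lemma 2.1 and $K1_{E_i}\le C\rho_i$ give
$$[g]_a=O(\varepsilon),\qquad[g]_{1/2}=O(r^{1/2-a}),\qquad\|g\|_\infty=O(h_{1,1}). \tag{7.1}$$
The same bounds hold for $\xi$. By (2.1), $K-K_0$ has a bounded kernel. Thus $\|Kg-\xi\|_\infty=o(1)$.

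b) *The starting point.* Let $L$ be a large constant, independent of $J$, and put
$$\mathcal E=E_1\cup\{t\le t_*:\ |g|+\xi\ge1/100\}.$$
Define $\ell=L^2h_{1,1}$ on $E_1$ and $\ell=L(|g|+\xi)$ on $\mathcal E\setminus E_1$. By (7.1), we have $\ell\ge L\max(|g|+\xi,1/100)$ throughout $\mathcal E$. Let $\ell'$ be the least odd multiple of $\pi$ above $\ell$.

For large $L$, the function
$$s\mapsto b(s)+b'(s)(z_o+\xi-s)=\kappa\big(\cos s+(s-z_o-\xi)\sin s\big)$$
is strictly decreasing on $|s-\ell'|\le\pi/3$, and its range there contains $[-\kappa\ell/2,\kappa\ell/2]$. Also $|b(z_o)+g|\le\kappa+\ell/L\le\kappa\ell/2$. Hence there is a unique, and therefore measurable, function $z_1$ on $\mathcal E$ with
$$|z_1-\ell'|\le\pi/3,\qquad b(z_1)+b'(z_1)(z_o+\xi-z_1)=b(z_o)+g. \tag{7.2}$$
Put $z_1=z_o$ elsewhere.

Since $|e_1|\le2\ell$ on $\mathcal E$, we get $[e_1]_a=O(\varepsilon)$ and $[e_1]_{1/2}=O(r^{1/2-a})$. By (6.4), $\|z_2\|_\infty=O(r^{1/2-a})=o(h_{1,1})$. As $b''(z_1)\ge\kappa/2$ on $E_1$, conditions (C1) and (C2) hold for $k=1$, with $\kappa_1=\kappa L^2$.

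c) *The actual second iterate.* Outside $\mathcal E$, the equation in (7.2) has the residual $b'(z_o)\xi-g$. Its modulus is at most $1/100$ for $t\le t_*$. The function $d=z_2-A_1(u_2-u_o)-z_o-\xi$ therefore satisfies
$$|d|\le K(\kappa|d|+1/100)+|Kg-\xi|\qquad\text{for }t\le t_*.$$
Thus $|d|\le1/10$ there for large $J$. Under (6.3), we obtain $|z_2-z_o-\xi|\le1/5$ for $t\le t_*$. As $z_o$ is continuous, $z_2$ lies within $1/2$ of an odd multiple of $\pi$ on each $E_i^\circ$, $i\in I_2$. This proves (C1) and (C3) for $k=2$, with $\kappa_2=\kappa$. □

**Lemma 7.2** *Let $m\ge2$. There is a model problem with smooth $b$ that has, for infinitely many $J$, cascades with fixed weights and with $[e_1]_a=O(\varepsilon)$.*

Proof: Let $b_0=\kappa\psi_0(t)\cos\theta$, where $\psi_0$ is smooth, $0\le\psi_0\le1$, $\psi_0=0$ for $t\le t_*$, and $\psi_0=1$ for $t\ge T-\tau$. We shall change $b_0$ only where $t<t_*$ and $\theta\ge3$. This does not affect the states of (P). We may therefore fix $w_o$ in advance, and $z_o=Ku_o=-K1$ for $t\le t_*$.

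a) *The desired iterates.* Let $\beta$ be a small multiple of $\kappa$. Put
$$e_1=\sum_{i<J+m}h_{1,i}1_{E_i},\qquad \hat z_1=z_1=z_o+e_1,$$
$$g_k=\beta^k\sum_{k<i\le J+m-k}h_{k,i}\chi_i,\qquad\hat z_{k+1}=z_o+Kg_k\qquad(k<m).$$
Since $N/a>1$, we have $[e_1]_a=O(\varepsilon)$. For large $J$ and $k\le m$, we claim that on $E_i$
$$|\hat z_k|\le C\beta^{k-1}h_{k,i}\quad\text{for all }i,\qquad \hat z_k\ge c\beta^{k-1}h_{k,i}\quad\text{for }k\le i\le J+m-k. \tag{7.3}$$
This is clear for $k=1$. For $k\ge2$, only cylinders $E_j$ with $j\ge i$ contribute to $Kg_{k-1}$ on $E_i$. The upper bound follows from
$$\sum_{j\ge i}\rho_jh_{k-1,j}=\sum_{j\ge i}h_{k,j}\le2h_{k,i}.$$
The lower bound is the contribution of $E_{i+1}$, estimated by (6.2).

b) *The nonlinearity.* Fix $\phi_1,\phi_2\in C_c^\infty(-2,2)$ with $\phi_1(s)=s$ and $\phi_2(s)=s^2/2$ on $[-1,1]$. For $k\le m$ and $k\le i\le J+m-k$, define
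$$b_{k,i}=\beta^kh_{k,i}\chi_i\cdot\begin{cases}\phi_2(\theta-\hat z_k)/\hat z_k,& i\in I_k,\\ -\phi_1(\theta-\hat z_k)/(\hat z_k-\hat z_{k+1}),& i\notin I_k.\end{cases}$$
By (7.3) and $h_{k+1,i}=o(h_{k,i})$, these functions have disjoint supports for large $J$. They are smooth, because $g_k\in C_c^\infty(\Sigma)$. Their $\theta$-derivatives of orders $0$ to $3$ are bounded by $C\beta\le\kappa$. The least value of $\theta$ in their supports tends to infinity with $J$.

Add to $b_0$ all these terms, for a rapidly increasing sequence of values of $J$. We choose this sequence with two properties. First, cylinders belonging to different $J$ occupy disjoint time intervals. Second, the terms for each $J$ are supported where $\theta>3+\|e_1\|_\infty$, for the functions $e_1$ of all preceding values. The sum $b$ is locally finite, hence smooth, and satisfies (1.3) and (5.2).

c) *The actual iterates.* Fix $J$ in the sequence and assume (6.3). By (6.4), $\|z_k\|_\infty\le2+\|e_1\|_\infty$ for all $k$. The terms belonging to larger values of $J$ are therefore never met. Lemma 2.1 and (6.4) also give
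$$\|z_{k+1}\|_\infty\le2+C[e_1]_{k-1/2}=O(r^{1/2-s_k})=o(h_{k,k})\qquad(k<m). \tag{7.4}$$
We prove by induction that
$$|z_k-\hat z_k|\le1/10\qquad\text{for }t\le t_k,\quad k\le m. \tag{7.5}$$

The case $k=1$ is trivial. Suppose that (7.5) holds for $k$. For $t\le t_k$, the graph of $z_k$ then meets only the terms $b_{k,i}$, and only where $\phi_1$ is linear or $\phi_2$ is quadratic. This follows from (7.3). On the cylinders belonging to smaller values of $J$, it follows from $\hat z_k=z_o$.

If $k<m$, we obtain
$$b(z_k)+b'(z_k)(\hat z_{k+1}-z_k)=g_k\qquad\text{for }t\le t_{k+1}.$$
Up to that time, $\hat z_{k+1}$ thus solves (3.2) with $z=z_k$ and control $u_o$. Consequently $z_{k+1}-\hat z_{k+1}=A_k(u_{k+1}-u_o)$ there, and (6.3) completes the induction.

For $t\le t_k$, we now know that $b''(z_k)=\beta^kh_{k,i}\chi_i/\hat z_k$ on $E_i$, $i\in I_k$, and that $b''(z_k)=0$ elsewhere. For $k\ge2$, the only cylinder between the times $t_k$ and $t_{k-1}$ is $E_{k-1}$. There $z_k$ lies below the supports of all terms, by (7.3) and (7.4). Together with (7.4) and (7.5), this proves (C1)–(C3) with $\kappa_k=\beta^k$. □

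**Theorem 7.3** *Let $p\ge1$ be inadmissible, that is, $p<p_n$, or $p=p_n$ with $n$ exceptional. There is a problem (P) with $T=3/2$, $\lambda=1$ and smooth $b$ and $q$, satisfying (1.3), with the following properties.*

*(i) Every optimal triplet satisfies (SSC), and its control equals $-1$ on $(0,1)\times\Gamma$.*

*(ii) There is an optimal triplet $w_o$ such that every $L_p\times L_p$-neighbourhood of $(z_o,y_o)$ contains a smooth starting point from which all SQP sequences satisfy $u_k=+1$ on $(0,1)\times\Gamma$ for all large $k$.*

*If $n\le5$, one can take $b=\kappa\cos\theta$ with a constant $\kappa>0$.*

Proof: Choose $a$ as in Section 6, with $a\le N/p$, so that $X_a\subset L_p$. Take the model problem of Lemma 7.1 if $n\le5$, and that of Lemma 7.2 otherwise. Lemma 5.1 gives (i).

Lemma 6.1 provides starting points tending to $(z_o,y_o)$ in $X_a$ from which all sequences are trapped at $m+1$. By Lemma 5.4, they can be taken smooth. Lemma 5.3 then gives (ii). □

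**Corollary 7.4** *The conclusion of Theorem 4.3 holds for all problems (P) with (1.3) and (SSC) if and only if $p$ is admissible. For $p=2$, this is the case if and only if $n\le2$.*

(The dimension $3$ is exceptional. For $n\ge4$ and $a=a_n$, (4.2) gives $2a=S_1<S_m=N$, so $p_n>2$.)

In particular, for the one-dimensional problem of [11], the uniform neighbourhood of the solution can be replaced by an $L_2$-neighbourhood of the boundary traces, and in general by no $L_p$-neighbourhood with $p<2$.
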